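# A Short Convergence Proof for the Surrogate Subgradient Method with Variable Target Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Luh and Chen combined surrogate subgradients with variable target values to solve the Lagrangian dual of job shop scheduling. Their convergence analysis passes through the limit of the multipliers and two further lemmas. Here it is replaced by a short argument on the gap between the upper and lower bounds. If the surrogate subgradients are nonzero and the distance bounds supplied to the algorithm are valid, the targets and both bounds converge to the supremum of the surrogate dual values. This limit is the optimal dual value exactly when no surrogate value exceeds that value, which is a premise of the original analysis. The original proposition on the multipliers is false as printed, and is proved under a necessary and sufficient accuracy condition. A job shop with four parts shows that neither condition is automatic.

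## 1. Introduction

Lagrangian relaxation splits a job shop scheduling problem into part subproblems, coordinated by prices on machine capacity. When there are many parts, solving every subproblem before each price update is expensive. The interleaved method [2] and the *surrogate subgradient method* (SSG) [3] therefore update the prices from approximate solutions.

The step size of Polyak [4] needs the optimal dual value. Kim, Ahn and Cho [5] replaced this value by a *variable target value* (VTV) between two bounds, and Fang, Luh and Chen [1] carried the scheme over to SSG. The main claim of [1] is that the targets converge to the optimal dual value. It rests on a proposition about the limit of the multipliers, a lemma about the limit of the targets whose proof is omitted, and a lemma about the test that lowers the upper bound.

More direct analyses are known for related methods. Following the level methods of [6], Kiwiel [7] treats exact subgradients on a compact set by counting the iterations between bound updates, and obtains a rate. Liu, Bragin, Chen and Guan [8] use a different test and allow approximate subgradients that satisfy an accuracy condition. They show that their test fires infinitely often, and then that their levels converge. That adaptive estimates can destroy the lower bound property of surrogate values is pointed out in [9].

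In this paper, the convergence of the targets is obtained from one dichotomy. If the upper bound is lowered infinitely often, the target comes arbitrarily close to the upper bound. Otherwise, it comes arbitrarily close to the lower bound. Since the target divides the gap in proportions bounded away from zero and one, the gap closes in both cases. The proof needs no cluster points, bounded iterates, iteration counts or accuracy condition, and it does not have to show that an inner loop ends. The distance inequality used is Polyak's, and the idea of following the gap comes from [6], [7]. The simplification lies in the steps removed, and it gives up the rate of [7].

The statements of [1] cannot all be proved literally, because some are false for general surrogate subgradients (Section 5). The convergence of the targets is proved under the premise of [1, Lemma 1] that the lower bounds are valid, and this premise is shown to be necessary. The proposition on the multipliers is repaired separately in Section 4. Its proof is no shorter than the classical one, but it is no longer needed for the main result.

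## 2. Problem Formulation

Part $i$ has a finite set $X_i$ of schedules satisfying its precedence and processing time requirements. A schedule $x_i\in X_i$ has a tardiness and earliness cost $J_i(x_i)$ and a vector $\delta_i(x_i)$ of machine usage, indexed by time and machine type. With $M$ the vector of capacities and $X=\prod_i X_i$, the problem is

$$\min_{x\in X}\ \sum_i J_i(x_i)\quad\text{subject to}\quad g(x)\equiv\sum_i\delta_i(x_i)-M\le 0. \tag{2.1}$$

A feasible schedule is assumed to exist. Let $G=\max_{x\in X}\|g(x)\|$, where the norm is Euclidean.

## 3. Solution Methodology

*A. Dual Problem:* Relaxing the capacity constraints gives

$$L(\lambda,x)=\sum_i L_i(\lambda,x_i)-\lambda^TM,\qquad L_i(\lambda,x_i)=J_i(x_i)+\lambda^T\delta_i(x_i). \tag{3.1}$$

The dual function $q(\lambda)=\min_{x\in X}L(\lambda,x)$ is polyhedral and bounded above on $\lambda\ge0$. It therefore attains its maximum $q^*$ there. Fix a maximizer $\lambda^*$.

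*B. Surrogate Step:* At iteration $k$, a solution $x^k\in X$ gives the surrogate dual value $q^k=L(\lambda^k,x^k)\ge q(\lambda^k)$ and the surrogate subgradient $\tilde g^k=g(x^k)$. The solution is called *exact* if $q^k=q(\lambda^k)$. As in [1], it is assumed throughout that $\tilde g^k\ne0$ for all $k$. For a target $w^k\ge q^k$ and $0<\varepsilon_1\le\gamma^k\le1$, define

$$\hat\lambda^k=[\lambda^k+s^k\tilde g^k]^+,\qquad s^k=\gamma^k\frac{w^k-q^k}{\|\tilde g^k\|^2},\qquad a^k=\gamma^k(2-\gamma^k)\frac{(w^k-q^k)^2}{\|\tilde g^k\|^2}, \tag{3.2}$$

where $[\cdot]^+$ is the projection onto the nonnegative orthant.

*C. Variable Target Value:* For fixed $\varepsilon_3,\varepsilon_4>0$, the target is placed between two bounds:

$$w^k=t^ku^k+(1-t^k)l^k,\qquad \varepsilon_3\le t^k\le1-\varepsilon_4. \tag{3.3}$$

**SSG with VTV**

*Step 0 (Start).* Take $\lambda^1\ge0$, $u^1>q^*$, $l^0=q(\lambda^1)$ and $k=1$.

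*Step 1 (Open an inner loop).* Put $\mathrm{SUM}=0$ and take a finite $R\ge\|\lambda^k-\lambda^*\|$.

*Step 1.1 (Select the target).* Take any $x^k$ with $q^k\le u^k$, and put $l^k=\max\{l^{k-1},q^k\}$. Select $w^k$ by (3.3) so that the targets are nondecreasing within the current inner loop. At the first iteration of a loop, $t^k=0$ is also allowed.

*Step 1.2 (Test).* Add $a^k$ to SUM and take $\hat R$ with $0\le\hat R\le\|\hat\lambda^k-\lambda^*\|$. If $\mathrm{SUM}>R^2-\hat R^2$, go to Step 2.

*Step 1.3 (Continue).* Put $\lambda^{k+1}=\hat\lambda^k$ and $u^{k+1}=u^k$. Increase $k$ and return to Step 1.1.

*Step 2 (Restart).* Put $u^{k+1}=w^k$ and take any $\lambda^{k+1}\ge0$. Increase $k$ and return to Step 1.

This is the algorithm of [1] with the following slips corrected. The projection is written out, and the term added to SUM has the square that appears in [1, Lemma 2]. The bound $l^k$ is updated before $w^k$, and $q^k\le u^k$ is made explicit, since [1] requires $l^k\ge q^k$ and $w^k\ge q^k$. The lemmas of [1] call the targets "decreasing". This is read as "nondecreasing", in agreement with the algorithm and the proofs there.

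The convergence proof consists of the following standard lemma and the theorem after it.

**Lemma 1.** The step (3.2) has these properties.

(i) If $z\ge0$ and $L(z,x^k)\ge w^k$, then $\|\hat\lambda^k-z\|^2\le\|\lambda^k-z\|^2-a^k$.

(ii) If $\lambda^{k+1}=\hat\lambda^k$ for $m\le k<n$, and $w^k\le q^*$ for $m\le k\le n$, then

$$\sum_{k=m}^n a^k\le\|\lambda^m-\lambda^*\|^2-\|\hat\lambda^n-\lambda^*\|^2 .$$

(iii) If $\sum_k a^k<\infty$, then $w^k-q^k\to0$.

*Proof.* See Appendix.

**Theorem 1.** In SSG with VTV, suppose $\tilde g^k\neq0$ for all $k$. Then $u^k>q^*$ for all $k$, and

$$\lim_{k\to\infty} l^k=\lim_{k\to\infty} w^k=\lim_{k\to\infty} u^k=\sup_k q^k\ \ge\ q^*.$$

In particular, the three sequences converge to $q^*$ if and only if $q^k\le q^*$ for all $k$.

*Proof.* See Appendix.

*Remark:* The last condition is the premise $\lim l^k\le q^*$ of [1, Lemma 1]. It can be enforced without knowing $q^*$: in Step 1.1, keep solving subproblems until either $q^k\le l^{k-1}$ or $x^k$ is exact. Then $l^k=\max_{j\le k}q(\lambda^j)$, so the best true dual value converges to $q^*$. Safeguards of this kind appear in [8] and in the oracles with on-demand accuracy of [10].

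## 4. Obtaining Convergent Multipliers

The remaining statements of [1] concern an infinite run without restarts, so in this section $\lambda^1\ge 0$ and $\lambda^{k+1}=\hat\lambda^k$ for all $k$. Let $\Lambda(w)=\{\lambda\ge0\mid q(\lambda)\ge w\}$.

Proposition 1 of [1] asserts that, if the targets increase to $w\le q^*$, then $q(\lambda^k)\to w$ and the multipliers converge to a point of $\Lambda(w)$. The estimate in its proof gives $q^k\to w$, which is weaker. The next proposition states exactly what is missing.

**Proposition 1.** Suppose $q^k\le w^k\le w\le q^*$ and $\tilde g^k\neq0$ for all $k$, and $w^k\to w$.

(i) The values $q^k$ converge to $w$, and the multipliers $\lambda^k$ converge to a point $z\ge0$.

(ii) Each of the conclusions $q(\lambda^k)\to w$ and $z\in\Lambda(w)$ is equivalent to

$$\liminf_{k\to\infty}\,\bigl(q^k-q(\lambda^k)\bigr)=0. \tag{4.1}$$

(iii) Condition (4.1) holds if every subproblem is solved exactly at infinitely many iterations, and $L_i(\lambda^k,x_i^k)\le L_i(\lambda^k,x_i^{k-1})$ for all $i$ and all $k>1$.

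*Proof.* See Appendix.

Part (iii) covers the interleaved method, with the parts visited in any order and with arbitrarily long delays. The proof of (i) adapts the familiar trapping argument for finitely many paracontractions [11].

The two lemmas of [1] also follow. For nondecreasing targets, [1, Lemma 2(i)] is the contrapositive of Lemma 1(ii). The statements below are [1, Lemma 1] and [1, Lemma 2(ii)]. The latter is given with a hypothesis on $q^k$ that is implied by $\lim l^k\le q^*$ and cannot simply be dropped (Example 1).

**Corollary 1.** Suppose $w^k\ge q^k$ and $\tilde g^k\ne0$ for all $k$, and $\{w^k\}$ is nondecreasing with limit $w$.

(i) Let (3.3) hold with $q^k\le l^k\le q^*\le u^k$ and $u^k\to u$, and put $t=\limsup t^k$. Then $q^*\le w\le q^*+t(u-q^*)$. Moreover, $u>q^*$ implies $w>q^*$.

(ii) If $w^1>q^*$, and $q^k\le q^*$ for infinitely many $k$, then $\sum_k a^k=\infty$.

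*Proof.* See Appendix.

## 5. Numerical Examples

Both examples use a shop with two time slots and four parts. Each part has one operation of unit length and no earliness penalty.

- Parts 1, 2 and 3 need machine type A, which has capacity 1 in the first slot and 2 in the second. They are due in the first slot, with tardiness weights 1, 3 and 3.
- Part 4 needs type B, which has capacity 1 in each slot. It is due in the second slot.

Write $\lambda=(\lambda_1,\lambda_2,\nu_1,\nu_2)$ for the prices of A and B, and $\mu=\lambda_1-\lambda_2$. Placing three, two, one or none of the first three parts in the first slot gives

$$q(\lambda)=\min\{2\mu,\ 1+\mu,\ 4,\ 7-\mu\}-\max\{\nu_1,\nu_2\}.$$

Thus $q^*=4$, attained at $\lambda^*=(3,0,0,0)$. One slot of type B is always idle, so $\tilde g^k\ne0$.

**Example 1**

This example shows that (4.1) can fail. Take $\lambda^1=(2,2,\tfrac13,\tfrac16)$, $w^k=4$ and $\gamma^k=27/52$. Keep parts 1–3 in the first slot, and solve part 4 exactly at every iteration. Then $\tilde g^k$ equals $(2,-2)$ in the A coordinates, $-1$ in the coordinate of the larger $\nu$, and $0$ in the other. Hence $\|\tilde g^k\|^2=9$. With $\sigma=2^{-k-1}$, induction gives

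$$\mu^k=2-8\sigma,\qquad\{\nu_1^k,\nu_2^k\}=\{\tfrac43\sigma,\tfrac23\sigma\},\qquad q^k=4-\tfrac{52}{3}\sigma,\qquad s^k=\sigma .$$

Indeed, each step adds $4\sigma$ to $\mu$ and lowers the larger $\nu$ to $\sigma/3$, which reproduces these formulas with $\sigma$ halved. Therefore $\lambda^k\to(3,1,0,0)$ and $q(\lambda^k)\to3<w$. Both conclusions of [1, Proposition 1] fail.

The first solution is exact. Part 4 changes slot at each later iteration, so the surrogate optimality condition $L(\lambda^k,x^k)<L(\lambda^k,x^{k-1})$ of [3] always holds. Rule (3.3) also holds, with $t^k=\tfrac12$, $l^k=q^k$ and $u^k=8-q^k$.

If $\lambda_1^1$ is raised to $\tfrac52$ and the target to $5$, the steps are unchanged. Then $\sum_k a^k$ converges although $w^1>q^*$. So [1, Lemma 2(ii)] also needs a hypothesis on $q^k$.

**Example 2**

This example shows that the limit in Theorem 1 can exceed $q^*$. Run the algorithm with $\lambda^1=(2,2,0,0)$, $u^1=36$, $t^1=\gamma^1=\tfrac12$, $R=6$ and $\hat R=0$. An exact first solution gives $q^1=0$, $w^1=18$, $s^1=1$ and $\mathrm{SUM}=27<R^2$. Hence $\lambda^2=(4,0,0,0)$.

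Now solve part 1 exactly. It moves to the second slot, and the surrogate value drops from $8$ to $q^2=5>q^*$. The targets then converge to a value of at least $5$, even if every later solution is exact.

## 6. Conclusions

With nonzero surrogate subgradients and valid distance bounds, SSG with VTV always closes the gap between its two bounds, and this can be proved without studying the limit of the multipliers. The accuracy of the subproblem solutions decides only where the bounds meet. They meet at the optimal dual value exactly when no surrogate value exceeds it, which a simple safeguard ensures. No rate is claimed, and the heuristic distance estimates used in the experiments of [1] are not covered.

## Appendix

**Proof of Lemma 1.** (i) Since $L(\cdot,x^k)$ is affine, $(z-\lambda^k)^T\tilde g^k=L(z,x^k)-q^k\ge w^k-q^k$. Projection does not increase the distance to $z\ge0$, so

$$\|\hat\lambda^k-z\|^2\le\|\lambda^k-z\|^2-2s^k(w^k-q^k)+(s^k)^2\|\tilde g^k\|^2=\|\lambda^k-z\|^2-a^k .$$

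(ii) We have $L(\lambda^*,x^k)\ge q^*\ge w^k$. Sum (i) with $z=\lambda^*$.

(iii) This follows from $a^k\ge\varepsilon_1(w^k-q^k)^2/G^2$. ∎

**Proof of Theorem 1.** By the update rules, the intervals $[l^k,u^k]$ are nested and contain $w^k$. Hence $\Delta^k=u^k-l^k$ is nonnegative and nonincreasing.

Suppose an inner loop ends at iteration $n$. If $w^n\le q^*$, then all targets of that loop are at most $q^*$. Lemma 1(ii) then gives $\mathrm{SUM}\le R^2-\hat R^2$, contrary to the test. Thus $u^{n+1}=w^n>q^*$, and so $u^k>q^*$ for all $k$.

If there are infinitely many restarts, then at each of them

$$\varepsilon_4\Delta^k\le u^k-w^k=u^k-u^{k+1}.$$

The right side tends to zero because $\{u^k\}$ is monotone and bounded.

If there are finitely many restarts, SUM never exceeds $R^2$ in the last loop, so $\sum_k a^k<\infty$. For all large $k$,

$$\varepsilon_3\Delta^k\le w^k-l^k\le w^k-q^k,$$

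and the right side tends to zero by Lemma 1(iii).

In both cases $\Delta^k\to0$, so the three sequences have a common limit, which is at least $q^*$. It equals $\sup_k q^k$ because $l^k=\max_{j\le k}q^j$. ∎

**Proof of Proposition 1.** (i) By Lemma 1(ii), $\{\lambda^k\}$ is bounded and $\sum_k a^k<\infty$. By Lemma 1(iii), $q^k\to w$. Let $z\ge0$ be a cluster point of $\{\lambda^k\}$. Since $X$ is finite, there is $\eta>0$ such that $L(z,x)>w-2\eta$ implies $L(z,x)\ge w$.

Let $k$ be so large that $q^j>w-\eta$ for all $j\ge k$, and such that $\|\lambda^k-z\|\le\eta/G$. Then

$$L(z,x^k)\ge q^k-G\|\lambda^k-z\|>w-2\eta .$$

Hence $L(z,x^k)\ge w\ge w^k$, and Lemma 1(i) gives $\|\lambda^{k+1}-z\|\le\|\lambda^k-z\|$. The same argument now applies to $k+1$, so the distance to $z$ is nonincreasing from $k$ on. It tends to zero along a subsequence, and therefore $\lambda^k\to z$.

(ii) By continuity of $q$, we have $0\le q^k-q(\lambda^k)\to w-q(z)$. Each of the three conditions thus says that $q(z)=w$.

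(iii) Call a solution of subproblem $i$ *good* if it minimizes $L_i(z,\cdot)$. Since $X_i$ is finite and $\lambda^k\to z$, for all large $k$ every good solution is strictly cheaper at $\lambda^k$ than every solution that is not good. A sufficiently late exact solution of subproblem $i$ is therefore good, and all its successors are good by the assumed inequality. Hence $L(z,x^k)=q(z)$ for all large $k$, and $|q^k-q(z)|\le G\|\lambda^k-z\|\to0$. This gives $q(z)=w$. ∎

**Proof of Corollary 1.** (i) The upper bound follows from $w^k-q^*\le t^k(u^k-q^*)$. If $w\le q^*$, parts (ii) and (iii) of Lemma 1 give $\varepsilon_3(u^k-l^k)\le w^k-q^k\to0$. Both $w^k$ and $q^*$ lie in $[l^k,u^k]$, so $w=u=q^*$. This proves the two remaining claims.

(ii) For infinitely many $k$, $w^k-q^k\ge w^1-q^*>0$. The series diverges by Lemma 1(iii). ∎

## References

[1] L. Fang, P. B. Luh and H. Chen, "Improving the Lagrangian Relaxation Approach for Large Job-shop Scheduling," Department of Electrical & Systems Engineering, University of Connecticut.

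[2] C. A. Kaskavelis and M. C. Caramanis, "Efficient Lagrangian Relaxation Algorithms for Industry Size Job-shop Scheduling Problems," *IIE Transactions*, Vol. 30, 1998, pp. 1085-1097.

[3] X. Zhao, P. B. Luh and J. Wang, "Surrogate Gradient Algorithm for Lagrangian Relaxation," *J. Optimization Theory and Applications*, Vol. 100, No. 3, 1999, pp. 699-712.

[4] B. T. Polyak, "Minimization of Unsmooth Functionals," *USSR Computational Mathematics and Mathematical Physics*, Vol. 9, 1969, pp. 14-29.

[5] S. Kim, H. Ahn and S. C. Cho, "Variable Target Value Subgradient Method," *Math. Programming*, Vol. 49, 1991, pp. 359-369.

[6] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, "New Variants of Bundle Methods," *Math. Programming*, Vol. 69, 1995, pp. 111-147.

[7] K. C. Kiwiel, "The Efficiency of Subgradient Projection Methods for Convex Optimization, Part I: General Level Methods," *SIAM J. Control and Optimization*, Vol. 34, 1996, pp. 660-676.

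[8] A. Liu, M. A. Bragin, X. Chen and X. Guan, "Accelerating Level-Value Adjustment for the Polyak Stepsize," arXiv:2311.18255, version of 2025.

[9] M. A. Bragin, P. B. Luh, J. H. Yan, N. Yu and G. A. Stern, "Convergence of the Surrogate Lagrangian Relaxation Method," *J. Optimization Theory and Applications*, Vol. 164, 2015, pp. 173-201.

[10] W. de Oliveira and C. Sagastizábal, "Level Bundle Methods for Oracles with On-demand Accuracy," *Optimization Methods and Software*, Vol. 29, 2014, pp. 1180-1209.

[11] L. Elsner, I. Koltracht and M. Neumann, "Convergence of Sequential and Asynchronous Nonlinear Paracontractions," *Numerische Mathematik*, Vol. 62, 1992, pp. 305-319.
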